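# Near-Optimal Quantum Mean Estimation from Noisy Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well a quantum computer can estimate the mean of a $d$-dimensional random variable when every call to its sampler is noisy and all other operations are perfect. Without noise, Cornelissen, Hamoudi and Jerbi obtained the Euclidean error $\sqrt{\operatorname{Tr}\Sigma}\cdot\min\{1/\sqrt n,\sqrt d/n\}$ from $n$ calls, where $\Sigma$ is the covariance matrix. For $p$ below an absolute constant, we prove that depolarizing noise of known rate $p$ adds only $\sqrt{p\operatorname{Tr}\Sigma/n}$ to this error. Unknown memoryless noise of strength $p$ adds only $p\sqrt{\operatorname{Tr}\Sigma}$. Both bounds are optimal in the worst case for a given bound on $\operatorname{Tr}\Sigma$. In particular, the tolerable noise level does not decrease with the dimension.

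We also prove a simulation theorem for arbitrary algorithms. Under depolarizing noise of known rate, $T$ calls to a perfect sampler can be simulated to constant accuracy with $O(T+pT^2)$ noisy calls, which is optimal. Under unknown stationary memoryless noise, the same holds up to logarithmic factors and a fixed $O(p)$ perturbation of the prepared state.

## 1 Introduction

Quantum speed-ups for Monte Carlo methods [Mon15] are obtained by running a random process forwards and backwards in superposition. This *quantum experiment* may be a long simulation or an external device, so it is often the hardest part of the computation to protect from errors. The usual analyses assume that it is perfect. They continue to apply when the error $p$ per call is much smaller than $1/n$, where $n$ is the number of calls. This paper studies what happens beyond that point.

For a bounded scalar quantity and depolarizing noise, the answer is known. One restarts amplitude estimation after about $1/p$ calls and combines the runs. The error becomes $1/n+\sqrt{p/n}$ up to logarithmic factors, so a speed-up by a factor $1/p$ survives [GKL+22, DKG12].

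Vectors appear to be far more fragile. Cornelissen, Hamoudi and Jerbi [CHJ22] showed that the optimal noiseless error in dimension $d$ is about
$$\sqrt{\operatorname{Tr}\Sigma}\cdot\min\Big\{\frac1{\sqrt n},\frac{\sqrt d}{n}\Big\}.$$
A quantum advantage therefore needs more than $d$ calls. Suppose that their estimator is restarted every $1/p$ calls. Even if the runs were unbiased, averaging them would only give the bound $\sqrt{pd\operatorname{Tr}\Sigma/n}$, which is no better than classical sampling once $p\ge 1/d$. This suggests that the hardware must improve in proportion to the number of quantities being estimated.

We show that it need not. Our estimator keeps a $d$-dimensional quantum register unmeasured through many faults, and each fault adds about as much variance as one classical sample.

### 1.1 Contributions

Throughout, only the calls to the experiment are noisy, and $p$ is below an absolute constant. We consider *depolarizing noise* of known rate $p$, and *general noise*, in which each call is replaced by an unknown memoryless channel within diamond distance $p$ of it. Faults are never announced to the algorithm.

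**Theorems 4.6 and 4.7** (Informal). *With $\tilde O(n)$ noisy calls and no knowledge of $\Sigma$, the mean of any $d$-dimensional random variable can be estimated with success probability $2/3$ and Euclidean error $\tilde O(r\sqrt{\operatorname{Tr}\Sigma})$, where*
$$r=\min\Big\{\frac1{\sqrt n},\frac{\sqrt d}{n}\Big\}+\begin{cases}\sqrt{p/n}&\text{for depolarizing noise,}\\ p&\text{for general noise.}\end{cases}\tag{1}$$
*Over the inputs with $\operatorname{Tr}\Sigma\le\sigma^2$, every estimator making $n$ calls has worst-case error $\Omega(r\sigma)$.*

The Euclidean bound of [CHJ22] is the case $p=0$. For $\operatorname{Tr}\Sigma\le1$ and depolarizing noise, accuracy $\varepsilon$ costs
$$\tilde\Theta\Big(\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt d}{\varepsilon}+\frac p{\varepsilon^2}\Big\}\Big)$$
calls. This is the noiseless quantum cost plus $p$ times the classical cost. The restart bound has $pd/\varepsilon^2$ in place of $p/\varepsilon^2$. For general noise, an error per call just below $\varepsilon$ is enough to retain the full speed-up, whereas the union bound asks for $\varepsilon/\sqrt d$.

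Our second result applies to every algorithm that uses a quantum experiment.

**Theorems 3.2 and 3.3** (Informal). *Under depolarizing noise, $T$ calls to a perfect experiment for the same random variable can be simulated to constant accuracy with $O(T+pT^2)$ noisy calls. Under general noise that does not vary over time, $\tilde O(T+pT^2)$ noisy calls simulate $T$ calls to a fixed unitary that prepares an $O(p)$-close state.*

Neither the cost $T+pT^2$ nor the $O(p)$ perturbation can be avoided (Section 4.3). Applied directly to the estimator of [CHJ22], this theorem again gives $pd/\varepsilon^2$. Removing the factor $d$ takes a separate argument.

Section 5 gives applications to non-commuting observables and to tomography, including for circuits with known gate-level Pauli noise.

### 1.2 Proof overview

**Protecting an arbitrary algorithm.** A partial swap of angle $\eta$ with a copy of a state $\chi$ applies $e^{-i\eta|\chi\rangle\langle\chi|}$ up to error $O(\eta^2)$ [LMR14]. We perform two such swaps and use the experiment to reflect the copy about $\chi$ between them. The two errors then cancel exactly. With a noisy experiment, the remaining error is $O(p\eta^2)$. Taking $\eta\approx1/(pT)$ gives the cost $pT^2$.

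**Bounded multivariate estimator.** As in [CHJ22], we imprint phases $e^{i\langle u,\mu\rangle}$ on a register holding $u\in\mathbb R^d$, which we call the pointer. In the Fourier basis, each such phase moves the pointer by $\mu$. We generate the phases in short blocks, each with a fresh workspace. A faulty block may disturb the pointer state substantially, so a fidelity analysis fails. However, it moves the pointer only a short distance in mean square, whatever the dimension. This handles general noise.

For depolarizing noise we must also remove the bias that faults cause. Probabilistic error cancellation [TBG17] writes a perfect circuit as a signed mixture of noisy ones and multiplies the final outcome by the sampled signs. Its overhead is exponential in $pn$. We use each sign at once instead: when a block receives a negative sign, we run its *complex conjugate*. This reverses its mean displacement at every value of $u$. The bias cancels block by block, and the overheads do not multiply.

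**Near-optimal multivariate estimator.** We treat unbounded variables with the quantile decomposition of [CHJ22]. Amplifying a rare slice may take much more than $1/p$ calls, and this is where the simulation theorem is needed.

### 1.3 Related work

Noiseless scalar mean estimation was settled in [Ham21, KO23], and Tang [Tan25] removed most of the logarithms from the multivariate bound. Related techniques estimate non-commuting observables [HWM+22] and perform tomography [ACGN23]. We know of no earlier version of these vector estimators with the dimension-independent noise terms of (1).

Oracle noise is known to limit Grover search [RS08]. Rosmanis [Ros23] showed that searching $N$ items under depolarizing noise costs $\tilde\Theta(\sqrt N+pN)$, which has the form $T+pT^2$. In metrology, the asymptotic single-parameter problem is solved [ZJ21], and multiparameter bounds appear in [AD22, TCGB26]. Our depolarizing lower bound uses the classical simulation method described in [DKG12].

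Our gadget builds on density matrix exponentiation [LMR14]. Kjaergaard et al. [Kja+22] used random reflections about a known state to emulate fresh copies in that procedure. Dalzell et al. [Dal+25] distilled resource states from a noisy QRAM, and Wada et al. [WKHY25] combined density matrix exponentiation with signed mixtures. The cosine pointer state is standard in phase estimation [BDM99].

## 2 Preliminaries

### 2.1 Notations

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant. In Section 4, $\tilde O$ hides powers of $\log(2n)$ only. Elsewhere it hides powers of logarithms of the displayed parameters other than $p$. We assume $0\le p\le p_0$, where $p_0>0$ is a sufficiently small absolute constant.

The Euclidean and operator norms are written $\|\cdot\|$, and the diamond norm $\|\cdot\|_\diamond$. For a unitary $V$, the controlled version is $\mathrm c\text{-}V$ and the associated channel is $\operatorname{Ad}(V)$. The *conjugate* of a channel is obtained by conjugating the entries of its Kraus operators.

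A *signed mixture* is a finite sum $\sum_kw_k\mathcal N_k$ of channels with real coefficients. Its *weight* is $\sum_k|w_k|$. If the sum is itself a channel, then $\sum_kw_k=1$.

### 2.2 Input models

**Definition 2.1** (Quantum experiment). Let $\mathbb P$ be an unknown distribution on a finite set $\Omega\ni0$, and let $X:\Omega\to\mathbb R^d$ be a known function. A *quantum experiment* is a unitary $U$ with
$$U|0\rangle=|\psi\rangle=\sum_{\omega}\sqrt{\mathbb P(\omega)}\,|\omega\rangle .$$
A *call* applies $\mathrm c\text{-}U$ or its inverse to a register $\mathcal K=\mathbb C^2\otimes\mathbb C^\Omega$.

The mean and covariance matrix of $X$ are denoted $\mu$ and $\Sigma$. If $X$ is given by a binary oracle, as in [CHJ22], we absorb that oracle into $U$ and take $(\omega,X(\omega))$ as the sample.

**Definition 2.2** (Noise). Let $\mathcal D$ be the channel that replaces $\mathcal K$ by the maximally mixed state.

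- Under *depolarizing noise* of rate $p$, each call is followed by $(1-p)\,\mathrm{id}+p\mathcal D$.
- Under *general noise* of strength $p$, each call is replaced by an unknown channel on $\mathcal K$ whose difference from the perfect call has diamond norm at most $p$. The channels may vary between calls but share no memory. The noise is *stationary* if one channel is used for all forward calls and one for all inverse calls.

The algorithm knows $p$ and which model applies. All its other operations are perfect.

A noisy experiment can give access to a unitary in two ways.

**Definition 2.3** (Approximable and cancellable unitaries). A unitary $V$ is *$\gamma$-approximable at cost $C$* if each of $\operatorname{Ad}(\mathrm c\text{-}V^{\pm1})$ can be executed within diamond distance $\gamma$ using at most $C$ noisy calls. It is *$\gamma$-cancellable at cost $C$* if each of these channels equals a signed mixture of weight at most $1+\gamma$, with known coefficients, in which every term and its conjugate can be executed using at most $C$ noisy calls.

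### 2.3 Algorithmic tools

The following results concern perfect operations. For a real random variable $Z$, let $Q(q)=\sup\{x:\Pr[Z\ge x]\ge q\}$.

**Proposition 2.4** (Quantile estimator, [Ham21]). *There is an absolute constant $c\in(0,1)$ such that $O(\log(1/\delta)/\sqrt q)$ calls produce a number in $[Q(q),Q(cq)]$ with probability at least $1-\delta$.*

**Proposition 2.5** (Linear amplification, [GSLW19, Theorem 30]). *Let $V$ be a unitary, $P$ a known projector, $t>1$ and $\xi\in(0,1/2)$. Suppose $t\|PV|0\rangle\|\le1/2$. With one extra qubit and $O(t\log(t/\xi))$ uses of $V^{\pm1}$, one can implement a unitary $V'$ such that $(P\otimes\langle0|)V'|0\rangle|0\rangle=t'PV|0\rangle$ and $|t'/t-1|\le\xi$.*

**Lemma 2.6** (Oracle conversions, [GAW19]). *Let $\xi\in(0,1/2)$. Each of the following uses its input unitary and the inverse, possibly controlled, $O(\log(1/\xi))$ times. The other gates do not depend on that unitary.*

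1. *Given $e^{iA}$ with $A$ Hermitian, there is a circuit, whose other gates act on ancillas, that sets a flag with probability $f(t)\in[0,1]$ on an eigenvector of eigenvalue $t$. Here $|f(t)-\frac12-t|\le\xi$ for $|t|\le\frac14$.*
2. *Given a unitary that sets a flag with probability $a$ on input $|0\rangle$, there is a circuit mapping $|0\rangle$ to within distance $\xi$ of $e^{ia}|0\rangle$.*

**Lemma 2.7** (Differences of channels, [RTG21]). *For channels $\mathcal N,\mathcal N'$, there are channels $\mathcal F_\pm$ with $\mathcal N-\mathcal N'=\frac12\|\mathcal N-\mathcal N'\|_\diamond(\mathcal F_+-\mathcal F_-)$.*

**Proposition 2.8** (Noiseless lower bound, [CHJ22, Section 3.3]). *For every estimator making $n$ perfect calls, there is a $d$-dimensional input with $\operatorname{Tr}\Sigma\le\sigma^2$ on which its error is $\Omega(\sigma\min\{1/\sqrt n,\sqrt d/n\})$ with probability greater than $1/3$.*

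## 3 Simulating a perfect experiment

Define
$$|\chi\rangle=\frac{|0\rangle|0\rangle-|1\rangle|\psi\rangle}{\sqrt2},\qquad\Pi=|\chi\rangle\langle\chi|,\qquad\hat U=I-2\Pi .$$
Since $\hat U|0,0\rangle=|1\rangle|\psi\rangle$, the reflection $\hat U$ is a quantum experiment for the same random variable, on the sample space $\{0,1\}\times\Omega$. It is the experiment that we simulate.

A one-qubit gate followed by one call gives a unitary $W$ with $W|0,0\rangle=|\chi\rangle$. Then $\hat U=W(I-2|0,0\rangle\langle0,0|)W^\dagger$. Controlling the middle reflection implements $\mathrm c\text{-}\hat U$ with two calls.

### 3.1 The echo gadget

> **Algorithm 1: the gadget $\mathcal G_\eta$.** The input is a control qubit and a target register $\mathcal K$.
> 1. Prepare a fresh ancilla $\mathcal K$ by applying $W$ to $|0,0\rangle$.
> 2. Apply $e^{-i\eta S}$, where $S=|1\rangle\langle1|\otimes\mathrm{SWAP}$ acts on the control, target and ancilla.
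> 3. Apply $\hat U$ to the ancilla, using two calls.
> 4. Apply $e^{-i\eta S}$ again and discard the ancilla.

**Lemma 3.1** (Echo). *With perfect calls, $\mathcal G_\eta=\operatorname{Ad}(\mathrm c\text{-}e^{-2i\eta\Pi})$. With noisy calls, let $\rho$ be the state prepared in step 1 and $\mathcal N$ the channel applied in step 3. Set*
$$H=\rho+\mathcal N(\rho),\qquad\mathcal T_\eta=\operatorname{Ad}(\mathrm c\text{-}e^{-i\eta H}).$$
*Then $\mathcal G_\eta$ and $\mathcal T_\eta$ have the same value and first derivative at $\eta=0$. Under general noise, $\|H-2\Pi\|\le4p$ and $\|\mathcal G_\eta-\mathcal T_\eta\|_\diamond\lesssim p\eta^2$ for $|\eta|\le1$.*

*Proof.* Suppose that the calls are perfect. If the control is $0$, the state is multiplied by $-1$. If the control is $1$ and the target is $\chi$, it is multiplied by $-e^{-2i\eta}$. If the control is $1$ and the target is $x\perp\chi$, consider the span of $|x,\chi\rangle$ and $|\chi,x\rangle$. There the swap acts as the Pauli matrix $\sigma_x$ and step 3 acts as $-\sigma_z$. Since $e^{-i\eta\sigma_x}\sigma_ze^{-i\eta\sigma_x}=\sigma_z$, the state $|x,\chi\rangle$ is multiplied by $-1$. This proves the first claim.

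With noisy calls, $\mathcal G_0$ is the identity. For any input $\varrho$ and ancilla state $\rho'$,
$$\operatorname{Tr}_{\rm anc}[S,\varrho\otimes\rho']=\big[\,|1\rangle\langle1|\otimes\rho',\varrho\,\big].$$
At $\eta=0$, the two swaps see the ancilla states $\rho$ and $\mathcal N(\rho)$. As $\mathcal N$ preserves the trace, $\mathcal G'_0=-i[\,|1\rangle\langle1|\otimes H,\cdot\,]=\mathcal T_0'$.

Under general noise, $\|\rho-\Pi\|_1\le p$ and $\|\mathcal N-\operatorname{Ad}(\hat U)\|_\diamond\le2p$. This gives $\|H-2\Pi\|\le4p$. The map $\mathcal G_\eta$ is bilinear in $(\rho,\mathcal N)$, and the $k$-th derivative of $\operatorname{Ad}(e^{-i\eta S})$ has diamond norm at most $2^k$. Hence $\mathcal G''_\eta$ is within $O(p)$ of its noiseless value. So is $\mathcal T''_\eta$, which is Lipschitz in $H$ for $\|H\|\le2$ and $|\eta|\le1$. The two noiseless values coincide by the first claim, and Taylor's formula finishes the proof. ∎

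### 3.2 Stationary noise

**Theorem 3.2** (Simulation under stationary noise). *Under stationary general noise, there is a reflection $\hat U'$, depending only on $U$ and the noise, with $\|\hat U'-\hat U\|\lesssim p$ and the following property. For $\delta\in(0,1/2)$, any algorithm that uses $\mathrm c\text{-}\hat U'$ at most $T$ times can be simulated within trace distance $\delta$ using $O(T'+pT'^2/\delta)$ noisy calls, where $T'=T\log(2T/\delta)$.*

*Proof.* By stationarity, all gadgets have the same $H$. One eigenvalue of $H$ lies in $[2-4p,2]$ and the others lie in $[0,4p]$. Let $\Pi'$ be its top eigenprojector and set $\hat U'=I-2\Pi'$. The constant spectral gap gives $\|\Pi'-\Pi\|\lesssim p$.

Constant-precision phase estimation of $e^{-iH}$ separates the two groups of eigenvalues. Repeat it, apply a controlled sign according to the majority, and uncompute. This implements $\mathrm c\text{-}\hat U'$ within error $\delta/(2T)$ with $O(\log(2T/\delta))$ uses of $\mathrm c\text{-}e^{\pm iH}$.

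Replace each of these $O(T')$ uses by $N$ gadgets of angle $\mp1/N$. By Lemma 3.1, the added error is $O(pT'/N)$. It is at most $\delta/2$ for some $N=O(1+pT'/\delta)$. ∎

### 3.3 Depolarizing noise

For depolarizing noise the state is not perturbed, and the remaining error can be cancelled exactly.

**Theorem 3.3** (Simulation under depolarizing noise). *Let $V$ be a circuit made of known gates and $T$ uses of $\mathrm c\text{-}\hat U$. Under depolarizing noise, for every $\gamma\in(0,1]$, the unitary $V$ is both $\gamma$-cancellable and $\gamma$-approximable at cost $O(T+pT^2/\gamma)$.*

*Proof.* Depolarization commutes with unitaries on $\mathcal K$, so in Lemma 3.1
$$\rho=(1-p)\Pi+\frac{pI}{\dim\mathcal K},\qquad\mathcal N=(1-p)^2\operatorname{Ad}(\hat U)+\big(1-(1-p)^2\big)\mathcal D .$$
Thus $H=2\kappa\Pi+\beta I$, where $2\kappa=(1-p)+(1-p)^3$ and $\beta=2(1-\kappa)/\dim\mathcal K$. Both $1-\kappa$ and $\beta$ are known and are $O(p)$.

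For $F\subseteq\{1,2,3\}$, consider the gadget in which the calls in $F$ are followed by $\mathcal D$ and the other calls are perfect. Let $\mathcal G^F(\theta,\eta)$ be this gadget followed by the gate $\operatorname{diag}(1,e^{-i\theta})$ on the control. Then
$$\mathcal T_\eta=\mathcal G^\emptyset(\beta\eta,\kappa\eta),\qquad\mathcal G_\eta=\sum_Fp^{|F|}(1-p)^{3-|F|}\,\mathcal G^F(0,\eta).$$

Call a channel *elementary* if it is a noisy gadget, with $\mathcal D$ deliberately applied after some of its calls, followed by a phase gate on the control. We can execute these channels. A perfect call equals $(\text{noisy call}-p\mathcal D)/(1-p)$. Therefore each $\mathcal G^F(\theta,\eta)$ is a signed mixture of elementary channels of weight $O(1)$.

Each $\mathcal G^F$ is a trigonometric polynomial of degree at most $4$ in each variable. Interpolate it on a fixed equispaced $9\times9$ grid. This expresses each partial derivative of order at most $3$ as a signed mixture of weight $O(1)$ over one finite set of elementary channels. The coefficients do not depend on $U$.

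Now write $\mathcal E(\eta)=\mathcal T_\eta-\mathcal G_\eta$ as
$$\mathcal E(\eta)=\big[\mathcal G^\emptyset(\beta\eta,\kappa\eta)-\mathcal G^\emptyset(0,\eta)\big]+\sum_{F\ne\emptyset}p^{|F|}(1-p)^{3-|F|}\big[\mathcal G^\emptyset(0,\eta)-\mathcal G^F(0,\eta)\big].$$
For $|\eta|\le1$, the second derivative of each part is a signed mixture of weight $O(p)$. For the first part this follows from the chain rule, the bounds on $\beta$ and $1-\kappa$, and the bound on third derivatives. Lemma 3.1 gives $\mathcal E(0)=\mathcal E'(0)=0$, so $\mathcal E(\eta)=\int_0^\eta(\eta-t)\mathcal E''(t)\,dt$ has weight $O(p\eta^2)$.

Undoing the known phase $\beta\eta$ in $\mathcal T_\eta=\mathcal G_\eta+\mathcal E(\eta)$ expresses $\operatorname{Ad}(\mathrm c\text{-}e^{-2i\kappa\eta\Pi})$ as a signed mixture of elementary channels of weight $1+O(p\eta^2)$. Take $\eta=\pi/(2\kappa N)$ with $N\ge2$. Then $N$ repetitions give $\mathrm c\text{-}\hat U$ exactly. So $\operatorname{Ad}(\mathrm c\text{-}V^{\pm1})$ is a signed mixture of weight $e^{O(pT/N)}$ whose terms make at most $3NT$ calls. The weight is at most $1+\gamma$ for some $N=O(1+pT/\gamma)$.

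In an elementary channel, the ancilla starts in a mixture of $\Pi$ and $I/\dim\mathcal K$, and step 3 is a mixture of $\operatorname{Ad}(\hat U)$ and $\mathcal D$. These are invariant under conjugation because $\psi$ is real. Conjugating an elementary channel therefore just negates its angles. The remaining gates are known and can be conjugated directly. This proves cancellability.

Finally, group the terms by sign as $(1+a)\mathcal N_+-a\mathcal N_-$ with $a\le\gamma/2$. The executable channel $\mathcal N_+$ is within diamond distance $\gamma$ of the target. ∎

## 4 Mean estimation with noisy experiments

### 4.1 Bounded multivariate estimator

We work with observables, since this costs nothing extra. Let $V$ be any unitary, and let $O_1,\dots,O_d$ be known Hermitian operators with $\sum_jO_j^2\preceq I$. In this subsection,
$$|\phi\rangle=V|0\rangle,\qquad\mu_j=\langle\phi|O_j|\phi\rangle,\qquad A(u)=\sum_ju_jO_j,\qquad v_J=\Big\|\sum_{j\in J}O_j^2\Big\|\quad(J\subseteq[d]).$$
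Note that $\sum_{j\in J}\mu_j^2\le v_J\le1$.

Fix an integer $m\ge1$, and set $\alpha=1/(100\sqrt{\ln 2m})$ and $h=\alpha/(4m)$. The pointer has basis states $|u\rangle$ indexed by the grid $\{-\alpha,-\alpha+h,\dots,\alpha-h\}^d$. Its initial amplitudes are
$$\varphi(u)=\prod_{j=1}^d\frac1{\sqrt{4m}}\cos\frac{\pi u_j}{2\alpha}.$$
We write $\mathbb E_u$ for the expectation under $\varphi^2$. Under this distribution the coordinates of $u$ are independent, symmetric and bounded by $\alpha$.

A *kick* is an application of $e^{\pm iA(u)}$, where $u$ is read coherently from the pointer. It may have further controls. Kicks use no calls.

**Lemma 4.1** (Directional mean block). *There is a circuit controlled by $u$, called the block, that contains at most $\ell=\Theta(\log^2(2m))$ kicks and at most $\ell$ uses of $\mathrm c\text{-}V^{\pm1}$. Its other gates do not depend on $u$. Its output $|g_0(u)\rangle$ on a fresh workspace satisfies*
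$$\mathbb E_u\big\||g_0(u+v)\rangle-e^{i\langle u+v,\mu\rangle}|0\rangle\big\|^2\lesssim h^6\qquad\text{for }v\in\{0,he_1,\dots,he_d\}.$$

*Proof.* Write $A=A(u+v)$. Prepare $\phi$ and apply part 1 of Lemma 2.6 with $\xi=h^3$. The flag probability is $\langle\phi|f(A)|\phi\rangle$. Apply part 2 to this circuit, and remove the global phase $e^{i/2}$. The cost is $O(\log^2(1/h))$. Since $|f(t)-\frac12-t|\le3|t|$ for $|t|>\frac14$, the squared error is at most a constant times
$$h^6+\langle\phi|A^2\,\mathbf 1_{|A|>1/4}|\phi\rangle .$$

To bound the last term, condition on $|u_1|,\dots,|u_d|$, so that the signs $\epsilon_j$ of the $u_j$ are uniform. Let $F=\sum_B\epsilon_BF_B$ be a vector-valued multilinear polynomial in these signs, of degree less than $k$. Multiplication by $A(u)$ is the sum of a degree-raising operator $R$ and its adjoint, where
$$(RF)_B=\sum_{j\in B}|u_j|\,O_jF_{B\setminus\{j\}} .$$
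Cauchy–Schwarz and $\sum_jO_j^2\preceq I$ give $\|RF\|_{L^2}^2\le k\alpha^2\|F\|_{L^2}^2$. The adjoint obeys the same bound. Also $\|A(v)\|\le h\le\alpha$. So multiplication by $A$ increases the $L^2$ norm of $F$ by a factor of at most $3\alpha\sqrt k$.

By induction, $\mathbb E_u\|A^k\phi\|^2\le(9\alpha^2)^kk!$, and hence $\mathbb E_u\langle\phi|e^{A^2/(18\alpha^2)}|\phi\rangle\le2$. For $|t|>1/4$ we have $t^2\le36\alpha^2e^{t^2/(18\alpha^2)}e^{-1/(576\alpha^2)}$. The last term therefore has expectation $O(e^{-1/(576\alpha^2)})=O((2m)^{-17})=O(h^6)$. ∎

A *perturbed block* is obtained by replacing the uses of $\mathrm c\text{-}V^{\pm1}$ with arbitrary channels on the workspace that do not depend on $u$. Purify these channels and let $|g(u)\rangle$ be the final state. Once the workspace is discarded, the effect on the pointer is
$$|u'\rangle\langle u|\mapsto M(u',u)\,|u'\rangle\langle u|,\qquad M(u',u)=\langle g(u)|g(u')\rangle .$$
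We call $M$ the *multiplier*. It is defined for all real $u,u'$ and is linear in each replaced channel. Conjugating the whole block conjugates $M$.

**Lemma 4.2** (Bounded displacement). *For a perturbed block, let $y_j=1-M(u+he_j,u)$. For all $u$ and $J$,*
$$\operatorname{Re}y_j\ge0,\qquad\sum_{j\in J}\operatorname{Re}y_j\le\ell^2h^2v_J,\qquad\sum_{j\in J}|y_j|^2\le\ell^2h^2v_J .$$

*Proof.* Let $\Delta_j=\|g(u+he_j)-g(u)\|$. Then $\operatorname{Re}y_j=\Delta_j^2/2$ and $|y_j|\le\Delta_j$. For a unit vector $x$, Duhamel's formula gives
$$\big\|(e^{\pm iA(u+he_j)}-e^{\pm iA(u)})x\big\|\le h\int_0^1\big\|O_je^{\pm itA(u)}x\big\|\,dt .$$
By Minkowski's inequality, the Euclidean norm of these numbers over $j\in J$ is at most $h\sqrt{v_J}$. The same holds for controlled kicks.

Change the kicks from $u$ to $u+he_j$ one at a time, starting with the last. The state entering the changed kick does not depend on $j$. The triangle inequality then gives $(\sum_{j\in J}\Delta_j^2)^{1/2}\le\ell h\sqrt{v_J}$. ∎

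The pointer is read in the Fourier basis $|z\rangle\propto\sum_ue^{i\langle u,z\rangle}|u\rangle$, where $hz_j\in\frac{2\pi}{8m}\mathbb Z\cap(-\pi,\pi]$.

**Lemma 4.3** (Readout). *Suppose that the pointer passes through $m$ channels with multipliers $M_1,\dots,M_m$ of modulus at most $1$. For $b\in[-1,1]^d$, let $x_{s,j}=1-e^{-ihb_j}M_s(u+he_j,u)$. The outcome $z$ satisfies*
$$\mathbb E(z_j-mb_j)^2\lesssim\frac1{\alpha^2}+\frac1{h^2}\sum_{s=1}^m\mathbb E_u\big[\operatorname{Re}x_{s,j}+m|x_{s,j}|^2\big].$$

*Proof.* The cyclic shift of coordinate $j$ has eigenvalue $e^{ihz_j}$ on $|z\rangle$, and $\varphi$ vanishes where the grid wraps around. Hence
$$\mathbb E\,e^{ih(z_j-mb_j)}=\sum_u\varphi(u)\varphi(u+he_j)\prod_s(1-x_{s,j}).$$
The weights $\varphi(u)\varphi(u+he_j)$ are nonnegative and sum to $\cos(\pi h/2\alpha)$. They are at most $2\varphi(u)^2$, because $\sin((k+1)\pi/8m)\le2\sin(k\pi/8m)$ for $1\le k<8m$.

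Since $|1-x_{s,j}|\le1$, telescoping the product gives
$$0\le1-\operatorname{Re}\prod_s(1-x_{s,j})\le\sum_s\operatorname{Re}x_{s,j}+\Big(\sum_s|x_{s,j}|\Big)^2 .$$
Finally, $|h(z_j-mb_j)|\le3\pi/2$, and $t^2\lesssim1-\cos t$ on that range. Combining these facts with Cauchy–Schwarz proves the lemma. ∎

> **Algorithm 2: bounded multivariate estimator.**
> 1. Prepare the pointer in the state $\sum_u\varphi(u)|u\rangle$.
> 2. Repeat the following $m$ times, each time with a fresh workspace.
>    - If $V$ is approximable, run the block with the available approximations, and set $\Gamma=1$.
>    - If $V$ is cancellable, expand its uses to write the block as $\sum_kw_k\mathcal N_k$, and set $\Gamma=\sum_k|w_k|$. Draw $k$ with probability $|w_k|/\Gamma$. Run $\mathcal N_k$ if $w_k>0$, and its conjugate otherwise.
> 3. Measure the pointer in the Fourier basis and output $\tilde\mu=\Gamma z/m$.

**Theorem 4.4** (Bounded multivariate estimator). *Let $\gamma\le1/\ell$. If $V$ is $\gamma$-cancellable at cost $C$, then Algorithm 2 makes at most $m\ell C$ noisy calls, and for every $J\subseteq[d]$,*
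$$\sum_{j\in J}\mathbb E(\tilde\mu_j-\mu_j)^2\lesssim\ell^4\Big(\frac{|J|}{m^2}+\frac{\gamma v_J}{m}\Big).$$
*If $V$ is $\gamma$-approximable at cost $C$, the same holds with an extra term $\ell^4\gamma^2v_J$.*

*Proof.* Fix one repetition, and evaluate all multipliers at $(u+he_j,u)$. Let $M$ be the multiplier that is executed, averaged over the random choice, and let $M_0$ be that of the perfect block. By Lemma 4.1,
$$M_0=e^{ih\mu_j}+\zeta_j,\qquad\mathbb E_u|\zeta_j|^2\lesssim h^6 .$$
Put $\lambda=1/\Gamma$. Since $1\le\Gamma\le(1+\gamma)^\ell\le1+2\gamma\ell$, we have $\lambda\ge1/3$ and $1-\lambda\le2\gamma\ell$. Define $R_j$ by
$$1-M=\lambda(1-M_0)+R_j .$$

In the cancellable case, let $y_{k,j}$ be the quantity of Lemma 4.2 for $\mathcal N_k$. Then $1-M_0=\sum_kw_ky_{k,j}$, while
$$1-M=\lambda\sum_{w_k>0}w_ky_{k,j}+\lambda\sum_{w_k<0}|w_k|\,\overline{y_{k,j}} .$$
Hence $R_j=2\lambda\sum_{w_k<0}|w_k|\operatorname{Re}y_{k,j}$. This is real, and its coefficients sum to $1-\lambda\le2\gamma\ell$.

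In the approximable case, replace the uses of $V$ one at a time and apply Lemma 2.7. The difference between the executed and perfect blocks is a signed mixture of perturbed blocks. Its coefficients $w'_k$ sum to zero and have weight at most $\gamma\ell$. Hence $R_j=\sum_kw'_ky_{k,j}$.

In both cases, Lemma 4.2 gives
$$\sum_{j\in J}|\operatorname{Re}R_j|\lesssim\gamma\ell^3h^2v_J,\qquad\sum_{j\in J}(\operatorname{Im}R_j)^2\le\iota\,\gamma^2\ell^4h^2v_J,\tag{2}$$
where $\iota=0$ in the cancellable case and $\iota=1$ otherwise.

Take $b=\lambda\mu$ and $x_j=1-e^{-ihb_j}M$. Taylor expansion gives
$$x_j=e^{-ihb_j}\Big(R_j+\tfrac12\lambda(1-\lambda)h^2\mu_j^2\Big)+O(h^3+|\zeta_j|).$$
Consequently,
$$\operatorname{Re}x_j\le|\operatorname{Re}R_j|+h|\mu_j||\operatorname{Im}R_j|+\gamma\ell h^2\mu_j^2+O(h^3+|\zeta_j|),$$
$$|x_j|\lesssim|\operatorname{Im}R_j|+\ell^2h^2+|\zeta_j|,$$
where the second line uses (2) and $\gamma\ell\le1$. Sum over $J$, using (2), Cauchy–Schwarz and $\sum_{j\in J}\mu_j^2\le v_J$:
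$$\sum_{j\in J}\mathbb E_u\operatorname{Re}x_j\lesssim\gamma\ell^3h^2v_J+|J|h^3,\qquad\sum_{j\in J}\mathbb E_u|x_j|^2\lesssim\iota\,\gamma^2\ell^4h^2v_J+|J|\ell^4h^4 .$$
These bounds hold for every repetition. As $mh\le1$ and $\alpha^{-2}\lesssim\ell$, Lemma 4.3 yields
$$\sum_{j\in J}\mathbb E(z_j-mb_j)^2\lesssim|J|\ell^4+m\gamma\ell^3v_J+\iota\,m^2\gamma^2\ell^4v_J .$$
Divide by $(\lambda m)^2$. ∎

### 4.2 Near-optimal multivariate estimator

From now on, $n\ge1$ is an integer and $r$ is the rate in (1). Note that $r\ge1/n$. We first combine Theorems 3.3 and 4.4.

**Proposition 4.5** (Bounded outputs of a circuit). *Let $V$ be a circuit made of known gates and $T\ge1$ uses of $\mathrm c\text{-}\hat U$. Let $Y$ be a known $\mathbb R^d$-valued function on its basis states, with $\|Y\|\le1$. In either noise model, the mean of $Y$ in the state $V|0\rangle$ can be estimated with root-mean-square error $\tilde O(Tr)$ using $\tilde O(n)$ noisy calls.*

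*Proof.* If $T>n$, then $Tr\ge1$ and we output $0$. Otherwise let $m=\lceil n/T\rceil$, and let $O_j$ be the diagonal operator with entries $Y_j$. Then $\sum_jO_j^2\preceq I$.

*Depolarizing noise.* Suppose that $n\le d$ or $pT\ge1$. Apply Theorem 3.3 with $\gamma=1$, obtaining a signed mixture of weight $\Gamma\le2$. Draw a term $k$ with probability $|w_k|/\Gamma$, run it, measure, and record $\Gamma\operatorname{sgn}(w_k)Y$. This vector is unbiased, has norm at most $2$, and costs $O(T+pT^2)$ calls. Average $\lfloor n/(T+pT^2)\rfloor$ such vectors, or output $0$ if this number is zero. The mean square error is $O((T+pT^2)/n)$, which is $O(T^2r^2)$ in both cases.

If $n>d$ and $pT<1$, take $\gamma=\max\{pT,1/m\}/\ell$. By Theorem 3.3, $V$ is $\gamma$-cancellable at cost $O(\ell T)$. Theorem 4.4 uses $O(n\ell^2)$ calls and gives mean square error $O(\ell^4T^2(d/n^2+p/n))$.

*General noise.* Running $V$ directly shows that it is $2pT$-approximable at cost $2T$. If $n\le d$, average $m$ measured values of $Y$. The bias is at most $2pT$, so the mean square error is $O(T/n+p^2T^2)$. If $n>d$ and $2pT\ell>1$, output $0$. In the remaining case, Theorem 4.4 gives mean square error $O(\ell^4T^2(d/n^2+p/n+p^2))$, and $p/n\le p^2+1/n^2$. ∎

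Let $k\ge0$ be the largest integer with $2^{k/2}\le\max\{1,c_1/r\}$, where $c_1$ is a small absolute constant. Then $k=O(\log 2n)$ and $2^{-k/2}\lesssim r$.

> **Algorithm 3: near-optimal multivariate estimator.**
> 1. Simulate the following computation with the experiment $\hat U$. Draw one sample $x_0$ of $X$, and set $Z=X-x_0$. For $0\le j\le k$, estimate the quantile of order $2^{-j}$ of $\|Z\|$ with failure probability $2^{j-k}/100$. Let $a_j$ be the largest of the estimates with index at most $j$, and let $a_{-1}=0$.
> 2. For each $j$ with $a_j>a_{j-1}$:
>    - Let $P_j$ project onto the samples with $a_{j-1}<\|Z\|\le a_j$, and let $t_j=\max\{1,2^{(j-3)/2}\}$.
>    - Amplify $P_j\hat U|0,0\rangle$ by $t_j$, using Proposition 2.5 with $\xi=1/(4n)$. If $t_j=1$, use $\hat U$ itself and leave the extra qubit at $0$.
>    - Let $Y_j=Z/a_j$ when the sample is in this slice and the extra qubit is $0$, and let $Y_j=0$ otherwise. Compute an estimate $\tilde y_j$ of its mean by Proposition 4.5.
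> 3. Output $\tilde\mu=x_0+\sum_j(a_j/t_j^2)\,\tilde y_j$.

**Theorem 4.6** (Near-optimal multivariate estimator). *Let $X$ be a $d$-dimensional random variable with mean $\mu$ and unknown covariance matrix $\Sigma$. Under either noise model of Definition 2.2 with $p\le p_0$, Algorithm 3 makes $\tilde O(n)$ noisy calls. With probability at least $2/3$, its output satisfies*
$$\|\tilde\mu-\mu\|\le\tilde O\big(r\sqrt{\operatorname{Tr}\Sigma}\big).$$

*Proof.* With perfect calls, step 1 uses
$$T_0\lesssim\sum_{j\le k}2^{j/2}(k-j+1)\lesssim2^{k/2}$$
applications of $\mathrm c\text{-}\hat U$. Under depolarizing noise, Theorem 3.3 simulates it within error $0.03$ using $O(T_0+pT_0^2)=O(n)$ calls, since $1/r\le n$ and $p/r^2\le n$. Under general noise we run it directly. Since $p\le r$, the error is at most $2pT_0\lesssim p_0+c_1$, which is below $0.03$ for suitable constants.

Let $\tau^2=\mathbb E\|Z\|^2=\operatorname{Tr}\Sigma+\|x_0-\mu\|^2$. By Markov's inequality and Proposition 2.4, with probability at least $0.9$ we have both $\tau^2\le21\operatorname{Tr}\Sigma$ and
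$$Q(2^{-j})\le a_j\le Q(c2^{-j})\qquad\text{for all }j .$$
Taking running maxima preserves these inequalities. Condition on this event. It implies
$$a_j\lesssim2^{j/2}\tau\lesssim t_j\tau,\qquad\Pr[\|Z\|>a_j]\le2^{-j}.$$
In particular, slice $j$ has probability at most $2^{-(j-1)}$, so Proposition 2.5 applies whenever $t_j>1$.

Let $\nu_j=\mathbb E[Z\,\mathbf 1_{a_{j-1}<\|Z\|\le a_j}]$. The mean of $Y_j$ is $(t_j')^2\nu_j/a_j$, where $|t_j'/t_j-1|\le\xi$. After multiplication by $a_j/t_j^2$, it is within $3\xi\tau\le r\tau$ of $\nu_j$. The amplified circuit uses $\mathrm c\text{-}\hat U$ at most $\tilde O(t_j)$ times. By Proposition 4.5, the rescaled estimate of $\nu_j$ has root-mean-square error at most
$$\frac{a_j}{t_j^2}\,\tilde O(t_jr)+r\tau=\tilde O(r\tau).$$
By Cauchy–Schwarz, the omitted tail satisfies
$$\|\mathbb E[Z\,\mathbf 1_{\|Z\|>a_k}]\|\le\tau2^{-k/2}\lesssim r\tau .$$
There are $O(\log2n)$ slices. The total cost is therefore $\tilde O(n)$, and the conditional root-mean-square error is $\tilde O(r\tau)$. Markov's inequality bounds the error by $\tilde O(r\tau)$ with conditional probability at least $0.9$. ∎

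### 4.3 Lower bounds

**Theorem 4.7** (Optimality). *Let $n,d\ge1$, $\sigma>0$ and $p\le p_0$. In either noise model, for every estimator making at most $n$ calls, there are an input with $\operatorname{Tr}\Sigma\le\sigma^2$ and an admissible noise for which the error is $\Omega(r\sigma)$ with probability greater than $1/3$.*

*Proof.* It suffices to treat the two terms of $r$ separately. The first follows from Proposition 2.8. Indeed, an algorithm can depolarize its own calls, and general noise may be absent.

For the second, take $\Omega=\{0,1\}$, $X(\omega)=2\sigma\omega e_1$ and $U_\pm=e^{-i(\pi/4\pm\theta)\sigma_y}$, with $\theta>0$ small. Both inputs have $\operatorname{Tr}\Sigma\le\sigma^2$, and their means are $2\sigma\sin2\theta$ apart. An estimate with error less than $\sigma\sin2\theta$ determines the sign.

*General noise.* Take $\theta=p/2$. The perfect calls for $\theta=0$ are within diamond distance $p$ of those for either sign. So stationary noise can make the two inputs identical.

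*Depolarizing noise.* Let $G=|1\rangle\langle1|\otimes\sigma_y$. Up to a known unitary, a forward call applies
$$\mathc N_\pm=(1-p)\operatorname{Ad}(e^{\mp i\theta G})+p\mathcal D,$$
and an inverse call applies $\mathcal N_\mp$. The vectorization of $e^{\mp i\theta G}$ has the form $v\pm w$, with $\|w\|^2=2\sin^2\theta$. For $\Lambda\ge1$, consider the trace-preserving maps
$$\mathcal C_\pm=\tfrac12(\mathcal N_++\mathcal N_-)\pm\tfrac\Lambda2(\mathcal N_+-\mathcal N_-).$$
Their Choi matrices are
$$(1-p)\big[(v\pm\Lambda w)(v\pm\Lambda w)^\dagger-(\Lambda^2-1)ww^\dagger\big]+\tfrac p4I .$$
These are positive semidefinite when $\Lambda^2\sin^2\theta\le p/8$, and then $\mathcal C_\pm$ are channels. In that case $\mathcal N_\pm$ applies $\mathcal C_+$ with probability $\frac12\pm\frac1{2\Lambda}$, and $\mathcal C_-$ otherwise. So any $n$ calls, even adaptive ones, can be simulated from $n$ flips of this coin.

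Choose $\Lambda=10\sqrt n$ and $\sin\theta=\sqrt{p/(800n)}$. By Pinsker's inequality, the two distributions of coin flips are within total variation distance $1/9$. The sign therefore cannot be determined with probability $2/3$ on both inputs. ∎

The same pair shows that Section 3 is optimal. For $\theta=1/T$, amplitude estimation finds the sign with $O(T)$ calls to any perfect experiment. Under depolarizing noise, the argument above requires $\Omega(pT^2)$ calls. Also, $\Omega(T)$ calls are required because $\|U_+-U_-\|\le2\theta$. Finally, the general-noise example shows that the perturbation in Theorem 3.2 can be of order $p$.

## 5 Applications

### 5.1 Learning a distribution

To learn a distribution on $d$ outcomes, let $X=e_i$ on outcome $i$. Then $\operatorname{Tr}\Sigma\le1$, and the $\ell_1$ error is at most $\sqrt d$ times the Euclidean error. Under depolarizing noise, Theorem 4.6 reaches $\ell_1$ error $\varepsilon$ with $\tilde O(d/\varepsilon+pd/\varepsilon^2)$ calls.

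### 5.2 Observables and gate-level noise

Theorem 4.4 does not need the observables to commute or the noise to be globally depolarizing. Let $V$ prepare an arbitrary state, and suppose that $\mathrm c\text{-}V^{\pm1}$ are given as circuits. We say that they have *known Pauli noise of total rate $p$* under the following conditions:

- Gate $i$ is followed by a known Pauli channel of error probability $p_i$, and $\sum_ip_i\le p$ in each circuit.
- Pauli corrections can be inserted without further noise.
- The conjugate circuits can be run with the same noise.

By the Neumann series, the inverse of the $i$-th Pauli channel is a signed mixture of Pauli gates of weight at most $1/(1-2p_i)$. Thus $V$ is $3p$-cancellable at the cost of one run.

**Corollary 5.1** (Many observables). *Consider $d$ known observables of norm at most $1$. Their expectations in $V|0\rangle$ can all be estimated within $\varepsilon$, with probability $2/3$, using the following numbers of noisy runs:*

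- *$\tilde O(\sqrt d/\varepsilon+p/\varepsilon^2)$, for known Pauli noise of total rate $p\le1/\operatorname{polylog}(d/\varepsilon)$;*
- *$\tilde O(\sqrt d/\varepsilon)$, for general noise of strength $p\le\varepsilon/\operatorname{polylog}(d/\varepsilon)$.*

*Proof.* Divide the observables by $\sqrt d$ and apply Theorem 4.4 with $J=\{j\}$, so that $v_J\le1/d$. After rescaling, each mean square error is $O(\ell^4(d/m^2+p/m))$, with an extra $O(\ell^4p^2)$ for general noise. Choose $m$ to make this at most $\varepsilon^2/10$, and take coordinate-wise medians of $O(\log2d)$ repetitions. ∎

The term $\sqrt d/\varepsilon$ is the noiseless complexity of Huggins et al. [HWM+22]. We count only state preparations, and not the evolutions under the known observables.

### 5.3 Tomography

Let $\varrho$ be the reduced state of $V|0\rangle$ on $\log_2D$ qubits. Apply Theorem 4.4 to the $D^2$ observables $P/D$, where $P$ ranges over the Pauli strings. Then $\varrho=\sum_P\mu_PP$, and $\tilde\varrho=\sum_P\tilde\mu_PP$ satisfies $\|\tilde\varrho-\varrho\|_1\le D\|\tilde\mu-\mu\|$. For known Pauli noise of total rate $p\le1/\operatorname{polylog}(D/\varepsilon)$, trace-norm error $\varepsilon$ is therefore reached with probability $2/3$ using $\tilde O(D^2/\varepsilon+pD^2/\varepsilon^2)$ runs.

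## 6 Discussion

We have shown that dimension and oracle noise contribute separate terms to the error of quantum mean estimation. The result assumes a perfect processor around the noisy experiment. In particular, the $O(d\log 2n)$ pointer qubits must be protected. We have not treated noise that is correlated across calls, and our depolarizing bounds assume that the rate is known exactly. We have not tried to optimize the logarithmic factors.

Our lower bounds are worst-case for a given bound on $\operatorname{Tr}\Sigma$. In classical robust statistics, the cost of contamination depends on $\|\Sigma\|$ instead. It remains open whether the term $p\sqrt{\operatorname{Tr}\Sigma}$ for general noise can be replaced by $p\sqrt{\|\Sigma\|}$ while keeping the optimal dependence on $n$.
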